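# Adversarial Training with Generated Data in High Dimensions: One Generator for Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Generated data improve adversarial training even when the generator is fitted to the training set itself. General guarantees for this practice require the generator to be close to the true distribution, which is out of reach when the sample size is proportional to the dimension $d$ and the covariance is unknown. We show that closeness is unnecessary. For regression and classification with nearly Gaussian attributes in a random orientation, we construct one generator such that every model computed from the training set has asymptotically the same risk on generated data as on fresh real data. The architecture, the training algorithm, the attack and the bounded loss are arbitrary, and the statement holds for all but $o(d)$ sample sizes. Consequently, two-stage adversarial training with this generator matches every other learning method, and generated data can replace cross validation. The generator is essentially unique. For anisotropic Gaussian data it cannot be Gaussian, and its total variation distance from the truth tends to one. The results are statistical: we do not give a fast sampling algorithm.

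## 1 Introduction

Small perturbations of the input can ruin the predictions of an accurate model. The standard defense is adversarial training, which minimizes the loss on attacked inputs, and it is known to need a large amount of data.

A successful remedy is a two-stage method. The first stage produces extra samples with pseudo-labels, and the second stage runs adversarial training on them (Carmon et al., 2019). The method works even when the extra samples come from a generator that has seen nothing but the original training set (Gowal et al., 2021; Wang et al., 2023).

Xing et al. (2022) explain the gain when the labeled sample size $n_1$ is much larger than $d$. Xing (2023) moves to the regime $n_1\asymp d$ and computes the risk of the two-stage method for linear models with known identity covariance. That paper observes that the best clean estimate need not be the best source of pseudo-labels. It leaves open the extension to neural networks, and the construction of a general cross validation (CV) procedure that allows a finite generated sample.

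Both extensions meet the same obstacle. An unknown covariance has order $d^2$ parameters, so a generator fitted to $n_1\asymp d$ points is far from the truth. A flexible model trained on unlimited generated data could then adapt to the errors of the generator. This paper shows that, for a suitable generator, no model can do so.

The contributions are the following.

- We construct a generator under which every model computed from the training set has its true adversarial risk, up to $o(1)$. No bound on the complexity or stability of the model is needed. The two-stage method is then optimal for every model class and every attack (Section 3.1).
- We show that this generator is essentially unique, far from the truth and necessarily non-Gaussian. In the model of Xing (2023), the best clean estimate becomes the best teacher once the pseudo-label noise is corrected (Section 3.2).
- We obtain a replacement for CV that applies to any training algorithm and any number of generated samples, without refitting (Section 3.3).

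### 1.1 Related Works

**Adversarial Training and Generated Data.** Exact high-dimensional risks are known for particular procedures, such as adversarially trained linear and random-feature models (Javanmard et al., 2020; Hassani and Javanmard, 2024). Lecoiu et al. (2026) prove that self-distillation is optimal among spectral shrinkage estimators. Guarantees for general models pay for the Wasserstein distance (Sehwag et al., 2022) or the total variation distance (Zheng et al., 2023; Kua and Song, 2026) between the generator and the truth. Neither distance is small in our setting.

**Indistinguishability.** A distribution far from the truth can fool tests of bounded complexity (Arora et al., 2017; Dwork et al., 2021). Our tests have unbounded complexity, and they see both the training set and the generator. They lack only the true orientation of the data. Against a verifier who knows the distribution, even one extra Gaussian sample with vanishing error requires $n_1\gg d$ (Axelrod et al., 2022). The closest framework is Bayesian adaptive data analysis, where Elder (2016) shows that posterior means can answer data-dependent queries badly.

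**Cross Validation.** Shortcut formulas for leave-one-out CV in high dimensions rely on a ridge or smooth convex structure (Rad and Maleki, 2020; Patil et al., 2021; Xing, 2023).

**Techniques.** Generating data from a posterior predictive distribution goes back to Rubin (1993). We adapt to the unknown distribution by the mixture bound of Yang and Barron (1999), applied modulo a symmetry group in the spirit of Orlitsky and Suresh (2015). The telescoping of mutual information comes from Montanari (2008) and Raghavendra and Tan (2012). Forcing equality through a conservation law is the idea of the area theorem in coding (Méasson et al., 2008). We also use the shrinkage formula of Ledoit and Péché (2011), a regularity argument in the style of Biane (1997), and the four-cycle bound of Chung et al. (1989). The main new ingredient is Theorem 2.

## 2 Model Setup

**Data generation model.** A sample is $Z=(X,Y)$, where $X\in\mathbb R^d$ and $Y$ lies in a standard Borel space. For a law $P$ and an orthogonal matrix $O$, let $P_O$ be the law of $(OX,Y)$. Write $Pf=\int f\,dP$. Fix a constant $\kappa>1$, which may be arbitrarily large. The unknown law belongs to a family $\mathcal P_d$ with two properties.

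**Assumption 1.** For each $P\in\mathcal P_d$ there are a matrix $\kappa^{-1}I_d\preceq\Sigma\preceq\kappa I_d$ and a label law $\Lambda$ such that $P^\circ=N(0,\Sigma)\otimes\Lambda$ satisfies $P\ll P^\circ$ and $\int(dP/dP^\circ)^2\,dP^\circ\le\kappa$.

**Assumption 2.** There are finite sets $\mathcal N_d\subset\mathcal P_d$ with $\log|\mathcal N_d|=o(d)$ and
$$\delta_d:=\sup_{P\in\mathcal P_d}\ \inf_{Q\in\mathcal N_d,\,O}\mathrm{KL}(P\,\|\,Q_O)\to0 .$$

**Lemma 1.** *Fix $k\ge1$ and $c>1$. Let $\Sigma$ range over all matrices with $c^{-1}I_d\preceq\Sigma\preceq cI_d$, let $\Theta$ range over all $d\times k$ matrices of norm at most $c$, and let $\varepsilon\sim N(0,\sigma^2)$ with $\sigma\in[1/c,c]$. Each family below satisfies both assumptions for some $\kappa$.*

1. *Regression: $X\sim N(0,\Sigma)$ and $Y=g(\Theta^\top X)+\varepsilon$, for an unknown $c$-Lipschitz $g$ with $|g(0)|\le c$. This includes linear regression.*
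2. *Classification: $Y$ is uniform on $\{1,\dots,k\}$ and $X\mid Y\sim N(\Theta e_Y,\Sigma)$.*
3. *The rotations of one law with $X\sim N(0,\Sigma)$ and $Y=g(X)+\varepsilon$, where $g$ is any function with $\mathbb Eg(X)^2\le c$.*

We fix $P\in\mathcal P_d$, draw $O$ from the Haar measure, and observe $D=D_n=(Z_1,\dots,Z_n)$, i.i.d. from $P_O$. Here $n=n_1$. All expectations include $O$.

**Two-stage adversarial training.** A *generator* maps $D$ to a law on samples. Ours uses the prior in which $Q$ is uniform on $\mathcal N_d$ and $O'$ is Haar:
$$\widehat P_D=\text{the posterior mean of }Q_{O'}\text{ given }D .$$
To generate a point, one draws $(Q,O')$ from the posterior and then draws the point from $Q_{O'}$. Every point uses a new posterior draw.

In the second stage, one generates $n_2$ points and runs adversarial training over a model class $\mathcal F$. Call the output $\widetilde F$.

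**Expected adversarial risk.** For a loss $l$ with values in $[0,1]$ and arbitrary perturbation sets $\mathcal B(x,\epsilon)$, put
$$l_\epsilon(F;x,y)=\sup_{x'\in\mathcal B(x,\epsilon)}l(F(x'),y),\qquad R_\epsilon(F)=P_O\,l_\epsilon(F;\cdot),\qquad\widehat R_\epsilon(F)=\widehat P_D\,l_\epsilon(F;\cdot).$$
All maps are assumed jointly measurable.

A *test* is a function $f_D$ from samples to $[0,1]$, chosen in any way from $D$ and independent randomness. The adversarial loss of any trained model is a test. Define
$$\mathrm{Gap}_n(P)=\sup_{\text{tests}}\ \mathbb E\,\big|\widehat P_Df_D-P_Of_D\big| ,$$
and define the gap of any other generator in the same way. A test may depend on $P$, and it may use unlimited generated data.

**Remark 1.** The random orientation stops a test from having the true law built in. Some such device is necessary, by Theorem 3(a). Our generator commutes with rotations. So for algorithms and attacks that also do, the bounds below hold at each fixed $P$, without averaging over $O$. An example is a fully connected network with Gaussian initialization, trained by SGD against $\mathcal L_2$ attacks (see Li et al., 2021).

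**Remark 2.** Real unlabeled data are covered. If each label is erased independently with a fixed probability, both assumptions persist by the data processing inequality.

## 3 Analyzing the Two-Stage Framework with Arbitrary Models

Section 3.1 gives the main result, Section 3.2 describes the generators that achieve it, and Section 3.3 applies it to validation. All proofs are in the appendix.

### 3.1 Convergence Result

**Theorem 1 (Generated Risk Equals True Risk).** *Under Assumptions 1 and 2, there is a sequence $\tau_d\to0$ such that, for every $P\in\mathcal P_d$,*
$$\mathrm{Gap}_n(P)\le\tau_d\qquad\text{for all but at most }\tau_d\,d\text{ of the sample sizes }n\le\kappa d .$$

The sequence $\tau_d$ does not depend on the model class, the algorithm, the attack or $n_2$. Optimality of the two-stage method follows.

**Corollary 1.** *Let $\mathrm{opt}=\mathbb E[\widehat R_\epsilon(\widetilde F)-\inf_{F\in\mathcal F}\widehat R_\epsilon(F)]$. For every learning method $D\mapsto F_D\in\mathcal F$,*
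$$\mathbb E\,\big[R_\epsilon(\widetilde F)-R_\epsilon(F_D)\big]_+\le2\,\mathrm{Gap}_n(P)+\mathrm{opt}.$$

The term $\mathrm{opt}$ concerns generated data only. For empirical risk minimization over a Glivenko–Cantelli loss class, it vanishes as $n_2\to\infty$. The competitor may be vanilla adversarial training with any tuning, or a method that knows $P$ up to rotation. Because of the positive part, the comparison holds on the realized training set with high probability.

**Remark 3.** The exceptional sample sizes can be avoided. Given any $n_1\in[d/\kappa,\kappa d]$, discard a uniformly random number of points below $\lceil\sqrt{\tau_d}\,d\rceil$. This is a vanishing fraction of the sample. For generators and models computed from the remaining points, the expected gap is at most $\tau_d+\sqrt{\tau_d}$.

**Remark 4.** Suppose a nonnegative loss is unbounded, but its second moment is at most $M$ on both real and generated data. Truncating at level $B$ and using $(u-B)_+\le u^2/(4B)$ bounds the expected difference of the two risks by $\sqrt{2M\,\mathrm{Gap}_n(P)}$. In the regression family, this covers the squared loss of bounded linear models under bounded $\mathcal L_2$ attacks.

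The main step toward Theorem 1 is to show that the training set determines the true mean of every test, although it does not determine the true law. Define
$$V_n(P)=\sup_{\text{tests}}\ \mathbb E\,\mathrm{Var}\big(P_Of_D\mid D\big),$$
where the tests are non-randomized.

**Theorem 2.** *Uniformly over all laws satisfying Assumption 1,*
$$\sum_{n=0}^\infty V_n(P)^2=o(d).$$

Here is the idea. Let $J_n$ be the mutual information between two fresh samples given $D_n$. A test with an uncertain mean makes these samples dependent, so $J_n\ge V_n^2/2$. The $J_n$ telescope, and their sum is of order $d$. This standard argument gives $\sum V_n^2=O(d)$, which is empty when $n\asymp d$.

We identify a second source of dependence: inner products between the two samples, weighted by powers of the sample covariance. These inner products are asymptotically independent of every test, so the two contributions to $J_n$ add. A random matrix computation then shows that the inner products alone account for all of $\sum J_n$, up to $o(d)$.

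**Remark 5.** For general priors, $O(d)$ cannot be improved, as a variant of Elder's parity example shows. Let $s_j\in\mathbb F_2^{\,j}$, $j\le d$, be independent and uniform. A sample consists of a uniform $u\in\mathbb F_2^d$ and the bits $\langle u_{1:j},s_j\rangle$. At $n=j-1$, exactly two candidates for $s_j$ remain with probability above $1/2$. Agreement with a chosen candidate then has true mean $1$ or $1/2$, with equal probabilities. Hence $V_n\ge1/32$ for every $n<d$.

### 3.2 A Valid Generator Need Not Be Close to the Truth

Generators are usually judged by their distance from the true law, and for Gaussian data it is natural to fit a Gaussian. This raises a question:

> *What must a generator look like if every model is to have its true risk on generated data?*

**Theorem 3.** *Under Assumptions 1 and 2, take a sequence $P\in\mathcal P_d$ with $X\sim N(0,\Sigma)$, where $\Sigma$ is the matrix in Assumption 1. Suppose the eigenvalue distribution of $\Sigma$ converges to a law that is not a point mass. Let $n$ be uniform on the integers in $[d/\kappa,\kappa d]$.*

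*(a) $\mathrm{TV}(\widehat P_D,P_O)\to1$ in probability. For some $c>0$, the Wasserstein distance between their attribute marginals exceeds $c\sqrt d$ with probability tending to one.*

*(b) Every generator whose attribute marginal is a centered Gaussian has $\liminf_d\mathbb E\,\mathrm{Gap}_n>0$.*

*(c) Every generator $\widetilde P_D$ with $\mathbb E\,\mathrm{Gap}_n\to0$ satisfies $\mathbb E\,\mathrm{TV}(\widetilde P_D,\widehat P_D)\to0$.*

Part (b) rules out plugging in any covariance estimate. A valid generator must also reproduce the uncertainty about the parameters.

The same principle applies to pseudo-labels. Xing (2023) labels with the ridge estimate $\widehat\theta_0(\lambda)=(\mathbf X^\top\mathbf X+n\lambda I_d)^{-1}\mathbf X^\top\mathbf y$ plus noise of variance $\sigma^2$, and finds that the best $\lambda$ grows with $\epsilon$. With identity covariance, the valid generator is elementary.

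**Proposition 1.** *Let $X\sim N(0,I_d)$ and $Y=X^\top\theta_0+\varepsilon$, with $\theta_0\sim N(0,r^2I_d/d)$. Put $\lambda^*=\sigma^2d/(nr^2)$ and $H=\sigma^2(\mathbf X^\top\mathbf X+n\lambda^*I_d)^{-1}$. Generate*
$$x\sim N(0,I_d),\qquad y\sim N\big(x^\top\widehat\theta_0(\lambda^*),\ \sigma^2+x^\top Hx\big).$$
*Averaged over $\theta_0$, the gap of this generator is at most $r/(2\sigma\sqrt d)$ for every $n\ge1$.*

The penalty $\lambda^*$ is the optimal one for clean prediction. So the best clean estimate is an optimal teacher for every attack, provided its estimation error is added to the pseudo-label noise.

### 3.3 Cross Validation

Let $F_1,\dots,F_m$ be any candidates, trained on $D$ and on any amount of generated data. Draw $n_3$ further points $\widetilde Z_i$ from $\widehat P_D$, and set
$$\mathrm{CV}(F)=\frac1{n_3}\sum_{i=1}^{n_3}l_\epsilon(F;\widetilde Z_i),\qquad\hat\jmath=\arg\min_j\mathrm{CV}(F_j).$$

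**Corollary 2.** *Let $\zeta=\mathrm{Gap}_n(P)+\sqrt{\log(2m)/(2n_3)}$. Then*
$$\mathbb E\,|\mathrm{CV}(F_{\hat\jmath})-R_\epsilon(F_{\hat\jmath})|\le\zeta .$$
*For any other data-driven choice $j$, including exact leave-one-out CV, $\mathbb E\,[R_\epsilon(F_{\hat\jmath})-R_\epsilon(F_j)]_+\le2\zeta$.*

A larger number of candidates costs only generated samples.

## 4 Conclusion and Future Directions

With a sample size proportional to the dimension, one generator gives every trained model its true adversarial risk. Two-stage training with this generator is therefore optimal for all architectures and attacks, and its risk can be read off generated data.

Several questions remain. We do not know whether the exceptional sample sizes really occur, and the proof gives no rate for $\tau_d$. Outside Proposition 1, the generator requires posterior sampling, for which we give no polynomial-time method. Finally, Assumption 1 excludes strongly non-Gaussian attributes and badly conditioned covariances.

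## A Proofs

### A.1 Lemma 1

In the regression families, take $\Lambda$ to be the Cauchy law. The integral in Assumption 1 equals $\mathbb E\int p(y|X)^2\pi(1+y^2)\,dy\le C(1+\mathbb EY^2)$. In the classification family, take $\Lambda$ uniform. The integral is then at most $e^{c^3}$.

Assumption 2 is trivial for the third family. For the first two, round the eigenvalues of $\Sigma$ to multiples of $d^{-2/3}$. The resulting matrix $\Sigma^\flat$ has $O(d^{2/3})$ eigenspaces. Rotate so that $\Sigma^\flat$ is diagonal and sorted, and so that $\Theta$ vanishes outside the first $k$ rows of each block. Record:

- the matrix $\Sigma^\flat$;
- the remaining entries of $\Theta$, and $\sigma$, to precision $1/d$;
- the function $g$, to uniform precision $d^{-1/(2k)}$ on the ball of radius $\log d$.

The logarithm of the number of records is $O(d^{2/3}\log d+d^{1/2}\log^kd)=o(d)$. Two laws with the same record have, after rotation, $\|\Sigma-\Sigma'\|_F^2=O(d^{-1/3})$. By the formula for the divergence between Gaussians, their KL divergence is $O(d^{-1/3}+d^{-1/k})$. Choose one law for each record. ∎

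### A.2 Theorem 1, Given Theorem 2

Let $\bar P_D=\mathbb E[P_O\mid D]$ be the predictive law when $P$ is known and only $O$ is unknown. By the chain rule and the convexity of KL,
$$\sum_{n<m}\mathbb E\,\mathrm{KL}(\bar P_{D_n}\|\widehat P_{D_n})=\mathrm{KL}\Big(\int P_O^{\otimes m}dO\ \Big\|\ \frac1{|\mathcal N_d|}\sum_{Q\in\mathcal N_d}\int Q_O^{\otimes m}dO\Big)\le\log|\mathcal N_d|+m\delta_d.\tag{1}$$
After conditioning on the independent randomness of a test, the triangle inequality gives
$$\mathrm{Gap}_n\le V_n^{1/2}+\mathbb E\,\mathrm{TV}(\bar P_D,\widehat P_D).$$
Theorem 2, (1), Pinsker's inequality and Jensen's inequality yield $d^{-1}\sum_{n\le\kappa d}\mathrm{Gap}_n(P)\to0$, uniformly in $P$. Markov's inequality finishes the proof. ∎

### A.3 Random Matrix Preliminaries

By compactness, it suffices to prove Theorem 2 along a sequence for which the eigenvalue distribution of $\Sigma$ converges to a law $\nu$. Put
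$$\bar s=\int s\,d\nu,\qquad\Sigma_O=O\Sigma O^\top,\qquad A=A_n=\frac1d\sum_{i\le n}x_ix_i^\top .$$
Let $n/d\to t\in(0,\infty)$. Limits of random quantities are in probability. Let $(\lambda_i,u_i)$ be the eigenpairs of $A$, with the eigenbasis chosen uniformly at random among all eigenbases, and set $M_{ij}=u_i^\top\Sigma_Ou_j$.

An event that involves $m$ samples and has probability $p$ under $P^\circ$ has probability at most $(\kappa^mp)^{1/2}$ under $P$, by Cauchy–Schwarz. This has three consequences.

- **(F1)** Let $x$ come from a fresh sample of $P_O$, and let $N$ be a matrix of bounded norm that is independent of $x$ given $O$. Then $x^\top Nx/d-\mathrm{tr}(N\Sigma_O)/d\to0$.
- **(F2)** For bounded $t$, there is a constant $\varrho$ such that $\|A\|\le\varrho$ with probability tending to one. Indeed, for large $\varrho$ the Gaussian failure probability is at most $e^{-c\varrho d}$.
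- **(F3)** For polynomials $p,q$, the traces $d^{-1}\mathrm{tr}[p(A)\Sigma_O^jq(A)\Sigma_O^l]$ have the same limits as under $P^\circ$. On $\{\|A\|\le\varrho\}$ they are $O(1/d)$-Lipschitz in the data, so their Gaussian deviations have probability $e^{-cd^2}$.

The Gaussian limits exist by asymptotic freeness. Hence there are weak limits
$$\frac1d\sum_i\delta_{\lambda_i}\to\mu_t,\qquad\frac1d\sum_iM_{ii}\delta_{\lambda_i}\to\alpha_t=\xi_t\mu_t,\qquad\frac1d\sum_{i,j}M_{ij}^2\delta_{(\lambda_i,\lambda_j)}\to\Pi_t .$$
Here $\kappa^{-1}\le\xi_t\le\kappa$, and the marginals of $\Pi_t$ are at most $\kappa^2\mu_t$. Comparison with the Marchenko–Pastur law shows that $\mu_t\{0\}=(1-t)_+$, and that the rest of $\mu_t$ lies in
$$S_t=[\kappa^{-1}(1-\sqrt t)^2,\ \kappa(1+\sqrt t)^2].$$

We use the following published result (Silverstein, 1995; Ledoit and Péché, 2011). For $z\in\mathbb C^+$, the equation
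$$z=tw-\int\frac{sw}{s-w}\,d\nu(s)\tag{2}$$
has a unique solution $w=w_t(z)\in\mathbb C^+$. It is analytic in $z$, and
$$\frac1d\mathrm{tr}[\Sigma_O^j(A-z)^{-1}]\to\frac wz\int\frac{s^j}{s-w}\,d\nu(s),\qquad j=0,1 .$$
With $h=h_t(z)=tw/z$ and $\beta_t(d\lambda)=\lambda\,\mu_t(d\lambda)/t$, this reads
$$\int\frac{d\alpha_t}{\lambda-z}=h-1,\qquad\int\frac{d\beta_t}{\lambda-z}=1-\frac1h.\tag{3}$$

Write $\phi[\lambda,\lambda']$ for a divided difference. For a compact interval $S$, let $\mathbb A(S)=C(S)\cap H^{1/2}(S)$, with norm
$$\|\phi\|_{\mathbb A}=\|\phi\|_\infty+\Big(\iint_{S^2}|\phi[\lambda,\lambda']|^2\,d\lambda\,d\lambda'\Big)^{1/2}.$$
This is a Banach algebra, stable under composition with Lipschitz maps. Polynomials are dense in it: reflect at the endpoints, mollify, and approximate in $C^1$.

**Lemma 2.** *The map $(t,z)\mapsto w_t(z)$ extends continuously to $\operatorname{Im}z\ge0$. For each compact interval $S\subset(0,\infty)$, the functions $h_t$ and $1/h_t$ are bounded in $\mathbb A(S)$, locally uniformly in $t$. Moreover, $\xi_t(\lambda)=\lambda|h_t(\lambda)|^2/t$ for $\mu_t$-almost every $\lambda>0$.*

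*Proof.* Put $q(s)=s/(s-w)$. The imaginary part of (2) is $\operatorname{Im}z=(t-\int|q|^2d\nu)\operatorname{Im}w$, so $\int|q|^2d\nu<t$. Since $z=w(t-\int q\,d\nu)=tw+\bar s-\int sq\,d\nu$, we obtain
$$\frac{|z|}{t+\sqrt t}\le|w|\le\frac{|z|+\kappa+\kappa\sqrt t}{t}.\tag{4}$$
Differentiating (2) gives $1/w'=t-\int q^2d\nu$. On bounded sets, therefore,
$$\operatorname{Re}\frac1{w'}\ge2\int(\operatorname{Im}q)^2d\nu\ge c(\operatorname{Im}w)^2 .$$
The Schwarz–Pick lemma gives $|w'|\le\operatorname{Im}w/\operatorname{Im}z$. Together, these imply $|w'|\le C(\operatorname{Im}z)^{-2/3}$. Thus $w_t$ is $1/3$-Hölder up to the real axis, locally uniformly in $t$. Inside $\mathbb C^+$ it is continuous in $t$ by the implicit function theorem, and joint continuity follows.

By (2), $w_t$ is injective. So the integral of $|w_t'|^2$ over $S\times(0,1)$ is the area of the image, which is bounded by (4). The trace theorem bounds $w_t$ in $H^{1/2}(S)$. The claims for $h_t$ and $1/h_t$ follow from (4).

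By (3), $\alpha_t$ and $\beta_t$ have densities $a=\operatorname{Im}h/\pi$ and $b=a/|h|^2$ on $(0,\infty)$. Hence $\xi_t=\lambda a/(tb)=\lambda|h|^2/t$. ∎

We now fix a version of $\xi_t$. Let $t$ range over a compact interval $\mathcal T\subset(0,\infty)\setminus\{1\}$. Enlarging $\varrho$ if needed, choose a compact interval $S\subset(0,\varrho)$ and a smooth cutoff $\chi$, supported inside $S$ and equal to one near $\bigcup_{t\in\mathcal T}S_t$. On $[0,\varrho]$, define $\xi_t$ by clipping
$$\chi\,\lambda|h_t|^2/t+(1-\chi)\,\xi_t(0)$$
to $[\kappa^{-1},\kappa]$. Here $\xi_t(0)=(\bar s-\int a)/(1-t)$ if $t<1$, and $\xi_t(0)=1$ if $t>1$. Write $\mathbb A=\mathbb A([0,\varrho])$. By Lemma 2, the map $t\mapsto\xi_t$ is bounded in $\mathbb A$ and continuous in the uniform norm.

**Lemma 3.** *If $t\ne1$, then $d^{-1}\sum_i(M_{ii}-\xi_t(\lambda_i))^2\to0$.*

*Proof.* After expanding the square, it suffices to show that $d^{-1}\sum M_{ii}^2\le\int\xi_t^2d\mu_t+o_P(1)$.

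We first compute with Gaussian data, as (F3) allows. Let $G=(A-z)^{-1}$, and let $G_i$ be the resolvent without $x_i$. Then $Gx_i=G_ix_i/(1+x_i^\top G_ix_i/d)$, and the denominators tend to $h$ uniformly in $i$. Concentration of quadratic forms gives
$$\frac1d\mathrm{tr}(AG\Sigma_O\bar G)=\frac1{d^2}\sum_ix_i^\top G\Sigma_O\bar Gx_i=\frac t{|h|^2}\cdot\frac1d\mathrm{tr}(G\Sigma_O\bar G\Sigma_O)+o_P(1).$$
In the limit,
$$\iint\frac{d\Pi_t}{(\lambda-z)(\lambda'-\bar z)}=\frac{|h(z)|^2}t\int\frac{\lambda\,d\alpha_t}{|\lambda-z|^2}.$$
Take $z=u+i\eta$, multiply by $\eta/\pi$, integrate over $u\in S$, and let $\eta\to0$. The resulting kernel on the left has modulus at most one. On the support of $\Pi_t$, it tends to the indicator of $\{\lambda=\lambda'\in S\}$. The right side is a Poisson integral. By Lemma 2,
$$\Pi_t\{\lambda=\lambda'\in S\}=\int_S\frac{\lambda|h|^2}t\,d\alpha_t=\int_S\xi_t^2\,d\mu_t .$$
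The set on the left is closed, so this bounds the contribution of the indices with $\lambda_i\in S$.

Only $o_P(d)$ eigenvalues lie outside $S\cup\{0\}$. If $t<1$, the basis of $\ker A$ is Haar distributed. The corresponding $M_{ii}$ then have conditional variance $O(1/d)$ around their average, which tends to $\xi_t(0)$. They contribute $(1-t)\xi_t(0)^2$. ∎

Let $\bar P^\circ_D$ be the predictive law of the Gaussian model $\{P_O^\circ\}$, evaluated at the actual data. Put $\iota_n=\mathbb E\,\mathrm{KL}(\bar P_D\|\bar P^\circ_D)$. As in (1),
$$\sum_{n<m}\iota_n\le m\,\mathrm{KL}(P\|P^\circ)\le m\log\kappa.\tag{5}$$

**Lemma 4.** *Given $D$, let $O_1,O_2$ be independent draws from the posterior of $O$. If $t\ne1$ and $\iota_n=O(1)$, then for all polynomials $p,q$,*
$$\frac1d\mathrm{tr}\big[p(A)\Sigma_{O_1}q(A)\Sigma_{O_2}\big]\to\int pq\,\xi_t^2\,d\mu_t .$$

*Proof.* Each pair $(D,O_j)$ has the law of $(D,O)$. In the basis $(u_i)$, the diagonal of $p(A)\Sigma_{O_1}q(A)$ contributes the stated limit, by Lemma 3. Let $N$ be the symmetrized off-diagonal part, which has bounded norm on $\{\|A\|\le\varrho\}$. Draw $x$ from $P_{O_2}$. By (F1), it remains to show that $x^\top Nx/d\to0$.

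Given $D$, $O_1$ and the basis, $x$ follows $\bar P_D$. Suppose first that it follows $\bar P_D^\circ$ instead. The Gaussian likelihood depends on the data only through $A$, so this law is invariant under sign changes of the coordinates $c_i=u_i^\top x$. It is also a mixture of centered Gaussians with covariance at most $\kappa I_d$. Hence, conditionally,
$$\mathbb E(x^\top Nx)^2=2\sum_{i\ne j}N_{ij}^2\,\mathbb Ec_i^2c_j^2\le6\kappa^2d\,\|N\|^2 .$$
So for each $\delta>0$, the event $|x^\top Nx|>\delta d$ has probability $p_d\to0$ under the modified law. The KL divergence of the true joint law from the modified one is at most $\iota_n$. The true probability is therefore at most $(\iota_n+\log2)/\log(1/p_d)\to0$. ∎

### A.4 Theorem 2

**The total information.** Let $J_n=\mathrm I(Z_{n+1};Z_{n+2}\mid D_n)$. The samples are i.i.d. given $O$, so the chain rule gives
$$J_n=\mathrm I(O;Z_{n+1}\mid D_n)-\mathrm I(O;Z_{n+2}\mid D_{n+1}).$$
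With $s_d=\mathrm{tr}\,\Sigma/d$, it follows that
$$\sum_{n\ge0}J_n\le\mathrm I(O;Z_1)\le\mathrm{KL}\big(P\,\|\,N(0,s_dI_d)\otimes\Lambda\big).$$
The last divergence equals
$$\mathrm{KL}(P\|P^\circ)+\tfrac12(d\log s_d-\log\det\Sigma)+\tfrac12\,\mathbb E_P\,X^\top(s_d^{-1}I_d-\Sigma^{-1})X .$$
Under $P^\circ$, the quadratic form has mean zero and variance $O(d)$. By Cauchy–Schwarz, its mean under $P$ is $O(\sqrt d)$. Thus
$$\limsup_d\frac1d\sum_{n\ge0}J_n\le\mathcal I:=\frac12\Big(\log\bar s-\int\log s\,d\nu\Big).\tag{6}$$

**Two sources of dependence.** For $m\ge1$, define matrices indexed by $0\le j,l<m$:
$$\Omega_{jl}=\iint\lambda^j\lambda'^{\,l}\,d\Pi_t,\qquad\Omega^0_{jl}=\int\lambda^{j+l}\xi_t^2\,d\mu_t .$$
The matrix $\Omega^0$ is positive definite because $\mu_t$ has infinite support. Put
$$K(t)=\sup_m\mathrm{KL}\big(N(0,\Omega)\,\|\,N(0,\Omega^0)\big).$$

**Lemma 5.** *For all $n$, $J_n\ge V_n^2/2$. If $t\ne1$ and $\iota_n=O(1)$, then $\liminf_d(J_n-V_n^2/2)\ge K(t)$.*

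*Proof.* Given $(D,O_1,O_2)$, draw independent samples $Z\sim P_{O_1}$ and $Z'\sim P_{O_2}$, with attributes $x$ and $x'$. Let $\mathbb P$ be the law of $(D,Z,Z')$ when $O_1=O_2=O$. Let $\mathbb Q$ be its law when $O_1,O_2$ are as in Lemma 4. Then $J_n=\mathrm{KL}(\mathbb P\|\mathbb Q)$.

Take a test $f_D$ and put $\tilde f=f_D-\bar P_Df_D$. Define
$$W=\tilde f(Z)\tilde f(Z'),\qquad T=\big(x^\top A^jx'/\sqrt d\,\big)_{0\le j<m}.$$
We have $|W|\le1$, $\mathbb E_{\mathbb Q}W=0$, and $\mathbb E_{\mathbb P}W=\omega:=\mathbb E\,\mathrm{Var}(P_Of_D\mid D)$. For bounded continuous $\psi$, the Donsker–Varadhan inequality gives
$$J_n\ge\mathbb E_{\mathbb P}\psi(T)+\omega^2-\log\mathbb E_{\mathbb Q}\,e^{\psi(T)+\omega W}.\tag{7}$$
Hoeffding's lemma gives $\mathbb E_{\mathbb Q}e^{\omega W}\le e^{\omega^2/2}$. Taking $\psi=0$ proves the first claim.

We next show that, under $\mathbb Q$, the vector $T$ is asymptotically $N(0,\Omega^0)$ and independent of $W$. Fix $s\in\mathbb R^m$, and put
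$$N=\sum_js_jA^j,\qquad q_0=s^\top\Omega^0s,\qquad q(u)=u^\top N\Sigma_{O_2}Nu/d,\qquad\mathcal K(x,x')=e^{i\langle s,T\rangle}-e^{-q_0/2}.$$
Condition on $(D,O_1,O_2)$, and regard $\mathcal K$ as an integral operator from $L^2(P^\circ_{O_2})$ to $L^2(P^\circ_{O_1})$. The kernel of $\mathcal K\mathcal K^*$ at $(x,\tilde x)$ is
$$e^{-q(x-\tilde x)/2}-e^{-q_0/2}\big(e^{-q(x)/2}+e^{-q(\tilde x)/2}\big)+e^{-q_0}.$$
For independent $x,\tilde x\sim N(0,\Sigma_{O_1})$, Lemma 4 gives $q(x)\to q_0$, $q(\tilde x)\to q_0$ and $q(x-\tilde x)\to2q_0$. So this bounded kernel tends to zero, and $\|\mathcal K\|^2\le\|\mathcal K\mathcal K^*\|_{\mathrm{HS}}\to0$.

Assumption 1 bounds the squared $L^2$ norms of both likelihood ratios by $\kappa$. Since $W^r=\tilde f(Z)^r\tilde f(Z')^r$, for every integer $r\ge0$ we get
$$\big|\mathbb E[W^r\mathcal K(x,x')\mid D,O_1,O_2]\big|\le\kappa\|\mathcal K\|\to0 .$$
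Thus $\mathbb E_{\mathbb Q}W^re^{i\langle s,T\rangle}-e^{-q_0/2}\,\mathbb E_{\mathbb Q}W^r\to0$. As $W$ is bounded, this proves the asymptotic normality and independence.

The same computation with $O_1=O_2$ shows that $T$ is asymptotically $N(0,\Omega)$ under $\mathbb P$. Now (7) gives
$$J_n-\frac{\omega^2}2\ge\int\psi\,dN(0,\Omega)-\log\int e^\psi\,dN(0,\Omega^0)-o(1).$$
Choose tests with $\omega=V_n-o(1)$, and take the supremum over $\psi$ and $m$. ∎

**The effect of one more sample.** Put $v=x_{n+1}/\sqrt d$ and $A'=A+vv^\top$. For a polynomial $\phi$, let $\Delta=\phi(A')-\phi(A)$.

**Lemma 6.** *For $t\in\mathcal T$ and $e\in\mathbb A$, the following limits exist and satisfy*
$$\lim\|\Delta\|_F^2\le C\|\phi\|_{\mathbb A}^2,\qquad\big|\lim\mathrm{tr}(e(A)\Delta)\big|\le C\|e\|_{\mathbb A}\|\phi\|_{\mathbb A},$$
*where $C$ does not depend on $t\in\mathcal T$, $e$ or $\phi$.*

*Proof.* By (F1), the spectral measure of $v$ with respect to $A$ tends to $\alpha_t$. By the Sherman–Morrison formula and (3), its spectral measure with respect to $A'$ tends to $\beta_t$.

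Let $(\lambda_j',u_j')$ be the eigenpairs of $A'$. Then $(\lambda_j'-\lambda_i)\,u_i^\top u_j'=(u_i^\top v)(v^\top u_j')$, and so $u_i^\top\Delta u_j'=\phi[\lambda_i,\lambda_j'](u_i^\top v)(v^\top u_j')$. Hence
$$\|\Delta\|_F^2\to\iint\phi[\lambda,\lambda']^2\,\alpha_t(d\lambda)\,\beta_t(d\lambda').$$
The densities $a,b$ are bounded, and the possible atom of $\alpha_t$ at zero is separated from the support of $\beta_t$. This proves the first bound.

For the second, start from $u_i^\top\Delta u_i=\sum_j(\phi(\lambda_j')-\phi(\lambda_i))(u_i^\top u_j')^2$ and insert
$$\phi(\lambda')-\phi(\lambda)=\phi'(\lambda)(\lambda'-\lambda)+\phi[\lambda,\lambda,\lambda'](\lambda'-\lambda)^2 .$$
This gives
$$u_i^\top\Delta u_i=(u_i^\top v)^2\Big(\phi'(\lambda_i)+\sum_j\phi[\lambda_i,\lambda_i,\lambda_j'](v^\top u_j')^2\Big).$$
Therefore
$$\mathrm{tr}(e(A)\Delta)\to\int e\,\Psi'\,d\alpha_t,\qquad\Psi(\lambda)=\phi(\lambda)+\int\phi[\lambda,\lambda']\,\beta_t(d\lambda').$$

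Let $\mathcal Hg(\lambda)=\mathrm{p.v.}\int g(\lambda')(\lambda'-\lambda)^{-1}d\lambda'$. By (3), $\mathcal Hb=1-\operatorname{Re}(1/h)$, so on $S$ we have
$$\Psi=\phi\operatorname{Re}(1/h)+\mathcal H(\phi b).$$
The Hilbert transform is bounded on $H^{1/2}(\mathbb R)$. The densities $a,b$ are supported at a fixed positive distance from the endpoints of $S$. Lemma 2 thus gives
$$\|\chi\Psi\|_{H^{1/2}(\mathbb R)}\le C\|\phi\|_{\mathbb A},\qquad\|ea\|_{H^{1/2}(\mathbb R)}\le C\|e\|_{\mathbb A}.$$
By Plancherel's theorem, $|\int ea\,(\chi\Psi)'|\le C\|e\|_{\mathbb A}\|\phi\|_{\mathbb A}$.

It remains to treat the atom when $t<1$. In that case $\int\lambda^{-1}d\beta_t=1$, so the terms containing $\phi'(0)$ cancel and
$$|\Psi'(0)|=\Big|\int\frac{\phi(\lambda)-\phi(0)}{\lambda^2}\,d\beta_t\Big|\le C\|\phi\|_\infty.\qquad∎$$

**The inner products account for all the information.**

**Lemma 7.** $\int_0^\infty K(t)\,dt\ge\mathcal I$.

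*Proof.* For a positive continuous $\phi$, put
$$\mathcal L_t(\phi)=\frac12\int(\xi_t\phi-\log\phi-1)\,d\mu_t,\qquad L(t)=\min_\phi\mathcal L_t(\phi)=\mathcal L_t(1/\xi_t)=\frac12\int\log\xi_t\,d\mu_t .$$

*Step 1: one sample.* Let $t\in\mathcal T$. Let $\phi$ be a polynomial of degree at most $m$ such that $g=1/\xi_t-\phi$ satisfies $\|g\|_\infty\le1/(4\kappa)$. Work on the event $\|A'\|\le\varrho$, and set
$$\ell_n=\tfrac12\big[\mathrm{tr}\,\Sigma_O\phi(A_n)-\log\det\phi(A_n)-d\big].$$
Then $\ell_n/d\to\mathcal L_t(\phi)$. We claim that
$$\ell_n-\ell_{n+1}\le K(t)+C\|\xi_t-1/\phi\|_{\mathbb A}+o_P(1),\tag{8}$$
where $C$ depends on $\phi$ only through an upper bound on $\|\phi\|_{\mathbb A}$.

For $s\in[0,1]$, let $N_s=(\phi+sg)(A)$. Both $N_s$ and $N_s+\Delta=\phi(A')+sg(A)$ are at least $I_d/(2\kappa)$. Define $\Phi(s)=\log\det(N_s+\Delta)-\log\det N_s$. Then
$$\ell_n-\ell_{n+1}=-\tfrac12\mathrm{tr}(\Sigma_O\Delta)+\tfrac12\Phi(0).$$

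Let $B=[v,Av,\dots,A^{m-1}v]$. Expanding $\phi(A+vv^\top)$ gives $\Delta=B\Gamma_nB^\top$. Here $\Gamma_n$ is symmetric and its entries are polynomials in the numbers $v^\top A^jv$, so it tends to a constant matrix $\Gamma$. By (F1),
$$B^\top\Sigma_OB\to\Omega,\qquad B^\top\xi_t(A)B\to\Omega^0 .$$
We have $\Phi(1)=\log\det(I_d+\xi_t(A)\Delta)$, and the eigenvalues of this matrix are bounded below by a positive constant. By Sylvester's identity, $I_m+\Gamma\Omega^0$ has positive eigenvalues and
$$-\tfrac12\mathrm{tr}(\Sigma_O\Delta)+\tfrac12\Phi(1)\to-\tfrac12\mathrm{tr}(\Gamma\Omega)+\tfrac12\log\det(I_m+\Gamma\Omega^0)\le K(t).$$
The last step is the Donsker–Varadhan inequality for the two Gaussians, with the function $-\frac12T^\top\Gamma T$.

The resolvent identity gives
$$\Phi'(s)=\mathrm{tr}\big[g(A)\big((N_s+\Delta)^{-1}-N_s^{-1}\big)\big]=-\mathrm{tr}\big[g(A)N_s^{-2}\Delta\big]+O\big(\|g\|_\infty\|\Delta\|_F^2\big).$$
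Since $\int_0^1g(\phi+sg)^{-2}ds=1/\phi-\xi_t$,
$$\Phi(1)-\Phi(0)=\mathrm{tr}\big[(\xi_t-1/\phi)(A)\,\Delta\big]+O\big(\|g\|_\infty\|\Delta\|_F^2\big).$$
Lemma 6 and the bound $\|g\|_\infty\le C\|\xi_t-1/\phi\|_\infty$ now prove (8).

*Step 2: a short interval.* Let $t_0<t_1$ in $\mathcal T$ be close, and let $\phi$ be close to $1/\xi_{t_1}$ in $\mathbb A$. Then (8) applies to every $t\in[t_0,t_1]$. On the event $\|A_{\lceil t_1d\rceil+1}\|\le\varrho$, all increments $\ell_n-\ell_{n+1}$ in this range are bounded, because $\Delta$ has bounded norm and rank at most $m$. Sum their expectations on this event, divide by $d$, and apply the reverse Fatou lemma:
$$\mathcal L_{t_0}(\phi)-\mathcal L_{t_1}(\phi)\le\int_{t_0}^{t_1}\big(K(t)+C\|\xi_t-1/\phi\|_{\mathbb A}\big)\,dt .$$
Let $\phi\to1/\xi_{t_1}$ in $\mathbb A$. Inversion is continuous in a Banach algebra, and $L(t_0)\le\mathcal L_{t_0}(\phi)$. Hence
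$$L(t_0)-L(t_1)\le\int_{t_0}^{t_1}\big(K(t)+C\|\xi_t-\xi_{t_1}\|_{\mathbb A}\big)\,dt.\tag{9}$$

*Step 3: removing the error.* The space $\mathbb A$ is separable, and its norm is lower semicontinuous under uniform convergence. So the bounded map $t\mapsto\xi_t$ is strongly measurable, and it belongs to $L^1(\mathcal T;\mathbb A)$.

Write $\mathcal T=[t_-,t_+]$. In (9), take $t_1=t_0+\delta$, divide by $\delta$, and integrate over $t_0\in[t_-,t_+-\delta]$. The error term is at most
$$C\sup_{0\le r\le\delta}\int_{t_-}^{t_+-r}\|\xi_t-\xi_{t+r}\|_{\mathbb A}\,dt .$$
It tends to zero with $\delta$, by continuity of translations in $L^1$. Since $L$ is continuous on $\mathcal T$,
$$L(t_-)-L(t_+)\le\int_{t_-}^{t_+}K(t)\,dt.\tag{10}$$

*Step 4: the endpoints.* As $t\to0$, we have $\mu_t\{0\}\to1$ while $\int\xi_t\,d\mu_t=\bar s$. Thus $L(t)\to\frac12\log\bar s$.

At $t=1$, the two one-sided limits of $L$ agree. Indeed, the part of the integral over $\lambda\ge\delta$ is continuous in $t$ by Lemma 2. The remaining part is at most $\mu_t[0,\delta]\log\kappa$ in absolute value, and $\limsup_{t\to1}\mu_t[0,\delta]\le\mu_1[0,\delta]$, which tends to zero with $\delta$.

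For large $t$, note that $\xi_t$ minimizes $\lim d^{-1}\|\Sigma_O-\psi(A)\|_F^2$ over continuous $\psi$. The choice $\psi(\lambda)=\lambda/t$ gives the value $\bar s^2/t$. By the Hoffman–Wielandt inequality, the law of $\xi_t$ under $\mu_t$ tends to $\nu$ as $t\to\infty$. Thus $L(t)\to\frac12\int\log s\,d\nu$.

Applying (10) on $(0,1)$ and on $(1,\infty)$ completes the proof. ∎

**Proof of Theorem 2.** Fix $\delta>0$ and $t\ne1$, and put $n=\lfloor td\rfloor$. The quantity $J_n-V_n^2/2+\delta\iota_n$ is nonnegative. Along any subsequence where it stays bounded, $\iota_n=O(1)$. By Lemma 5, its lower limit is therefore at least $K(t)$. For every integer $m$, Fatou's lemma on $[0,m]$ and (5) give
$$\liminf_d\frac1d\sum_{n\ge0}\Big(J_n-\frac{V_n^2}2\Big)\ge\int_0^mK(t)\,dt-\delta m\log\kappa .$$
Let $\delta\to0$ and then $m\to\infty$. By Lemma 7, the left side is at least $\mathcal I$. Comparing with (6) gives $d^{-1}\sum_nV_n^2\to0$. ∎

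### A.5 Theorem 3

Call a sequence of sample sizes *good* if $n/d\to t\in[1/\kappa,\kappa]\setminus\{1\}$, $\iota_n=O(1)$ and $\mathbb E\,\mathrm{TV}(\bar P_D,\widehat P_D)\to0$. By (1), (5) and Markov's inequality, any sets containing a fixed positive fraction of the sample sizes contain a good subsequence. So it suffices to prove (a) and (b) along good sequences.

Let $N=\Sigma_O-\xi_t(A)$. Then
$$\|N\|_F^2/d\to c_*:=\int s^2d\nu-\int\xi_t^2\,d\mu_t .$$
A Gaussian second-moment computation and (F3) give
$$\frac1d\|A\Sigma_O-\Sigma_OA\|_F^2\to t\iint ss'(s-s')^2\,d\nu(s)\,d\nu(s')>0 .$$
The commutator equals $AN-NA$, whose Frobenius norm is at most $2\varrho\|N\|_F$. Hence $c_*$ is bounded below by a positive constant depending only on $\kappa$ and $\nu$.

*(a)* By (F1) and Lemma 4, $x^\top Nx/d$ tends to $c_*$ under $P_O$. It tends to $0$ under $\bar P_D$, and hence under $\widehat P_D$. Under both laws, $\|x\|^2\le2\kappa d$ with probability tending to one. On this ball the statistic is $O(d^{-1/2})$-Lipschitz. So the two laws concentrate on sets at distance at least $c\sqrt d$, which proves both claims.

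*(b)* Suppose a generator with marginal $N(0,\widetilde\Sigma)$ has vanishing gap. Testing membership in the range of $\widetilde\Sigma$ shows that it is invertible with probability tending to one. Let
$$U=\frac{x^\top\widetilde\Sigma^{-1}x-d}{\sqrt{2d}} .$$
Under the generator, $U$ is asymptotically standard normal. Tests built from $\cos sU$ and $\sin sU$ give $P_Oe^{isU}\to e^{-s^2/2}$.

Let $r_i$ be the eigenvalues of $\widetilde\Sigma^{-1}\Sigma_O$, and put $b_i=r_i^2/d$. Taking moduli gives $\sum_i\log(1+2s^2b_i)\to2s^2$. Comparing $s^2=1/2$ with $s^2=1$ yields
$$\sum_i\log\Big(1+\frac{b_i^2}{1+2b_i}\Big)\to0 .$$
Thus $\max_ib_i\to0$, and then $\sum_ib_i\to1$. This sum is the variance of $U$ under $P_O$. The test $\mathbf 1\{|U|\le d^{1/4}\}$ now forces $d^{-1}\sum r_i\to1$.

Hence $\sum(r_i-1)^2=o_P(d)$, which implies $\|\widetilde\Sigma^{-1}-\Sigma_O^{-1}\|_F^2=o_P(d)$. Applying this to both posterior draws gives $\|\Sigma_{O_1}-\Sigma_{O_2}\|_F^2/d\to0$. By Lemma 4 the limit is $2c_*>0$, a contradiction.

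*(c)* Take $f_D$ to be the indicator of the set where the density of $\widetilde P_D$ exceeds that of $\bar P_D$. Then $\mathbb E\,\mathrm{TV}(\widetilde P_D,\bar P_D)=\mathbb E[\widetilde P_Df_D-P_Of_D]$, which is at most the gap of $\widetilde P_D$. Combine this with (1). ∎

### A.6 Proposition 1 and the Corollaries

*Proof of Proposition 1.* The posterior of $\theta_0$ is $N(\widehat\theta_0(\lambda^*),H)$, with $H\preceq(r^2/d)I_d$, and the stated generator is the predictive law. By Pinsker's inequality, the true mean of a test is a $1/(2\sigma)$-Lipschitz function of $\theta_0$. The Gaussian Poincaré inequality bounds its posterior variance by $r^2/(4\sigma^2d)$. ∎

*Proof of Corollary 1.* We have
$$R_\epsilon(\widetilde F)-R_\epsilon(F_D)\le\big|R_\epsilon(\widetilde F)-\widehat R_\epsilon(\widetilde F)\big|+\big(\widehat R_\epsilon(\widetilde F)-\inf_{\mathcal F}\widehat R_\epsilon\big)+\big|\widehat R_\epsilon(F_D)-R_\epsilon(F_D)\big| .$$
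The right side is nonnegative. The adversarial losses of $\widetilde F$ and $F_D$ are tests, so taking expectations gives the claim. ∎

*Proof of Corollary 2.* Hoeffding's lemma gives
$$\mathbb E\max_j|\mathrm{CV}(F_j)-\widehat R_\epsilon(F_j)|\le\sqrt{\log(2m)/(2n_3)} .$$
The loss of a candidate selected from the data is a test. Hence $\mathbb E|\mathrm{CV}(F_j)-R_\epsilon(F_j)|\le\zeta$ for every data-driven $j$, including $\hat\jmath$. The second claim follows because $\mathrm{CV}(F_{\hat\jmath})\le\mathrm{CV}(F_j)$. ∎
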